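# Extremal Approximating Markov Chains for Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain Monte Carlo algorithms are often run with an approximate transition kernel to save computation. Johndrow, Mattingly, Mukherjee and Dunson bounded the resulting total variation and mean square errors when the exact kernel satisfies a Doeblin condition with constant $\alpha$ and the approximation error is $\epsilon<\alpha/2$. We identify the worst-case process itself. The whole path of a bounded function along the approximating chain is dominated, in the increasing directionally convex order, by an explicit two-state chain. This holds for every $\epsilon\le\alpha$, without reversibility, and for approximations that depend on the entire history. The bound is attained, apart from a geometrically decaying transient for some distant starting laws. It gives the worst-case risk of every monotone convex loss at every path length, and confidence bounds with optimal leading constants.

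## 1 Introduction

Bayesian inference requires expectations $\Pi f$ under a posterior distribution $\Pi$ that can seldom be integrated directly. Markov chain Monte Carlo (MCMC) estimates them by averaging $f$ along a chain whose kernel $\mathcal P$ preserves $\Pi$. When $\mathcal P$ is expensive to simulate, one substitutes a cheaper kernel within total variation distance $\epsilon$ of it. This is approximate MCMC, or aMCMC. To choose $\epsilon$, one needs to know how large the estimation error can be.

Johndrow et al. [2016, Theorem 2.3] studied this question under a Doeblin condition with constant $\alpha$. For $\epsilon<\alpha/2$, they bounded the total variation and mean square errors of ergodic averages in terms of the bias $\epsilon/\alpha$ and a reduced mixing constant $\alpha-2\epsilon$. Our main contribution is an extremal theorem under weaker assumptions. One two-state chain is simultaneously the worst case for all increasing convex losses of ergodic averages, weighted averages and running maxima, and for the probability of missing a given set.

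The closest results on aMCMC are those of Johndrow and Mattingly [2017] and Johndrow et al. [2017]. They make the total variation bound sharp. The first also bounds the disagreements between coupled exact and approximate paths by a two-state chain, and obtains confidence bounds with fluctuation term of order $1/(\alpha\sqrt t)$. Other perturbation bounds appear in Mitrophanov [2005], Rudolf and Schweizer [2018] and Negrea and Rosenthal [2021]; see Rudolf et al. [2024] for a survey. Concentration inequalities for uniformly ergodic chains are given by Glynn and Ormoneit [2002] and Paulin [2015]. The latter can be applied to a Markov approximation with $\epsilon<\alpha/2$, giving fluctuations of order $1/\sqrt{(\alpha-2\epsilon)t}$.

The idea that a two-state chain should be extremal is due to León and Perron [2004], who extended Hoeffding [1963]. They proved optimal exponential bounds for stationary reversible chains, and a convex comparison of sums for the particular kernel $(1-\alpha)I+\alpha\Pi$. Miasojedow [2014] and Fan et al. [2021] extended the exponential bounds to chains with an $L_2$ spectral gap; see also Kachaiev [2026]. Supermodular comparisons of whole paths were obtained by Hu and Pan [2000] and Ansari and Ritter [2024], under stochastic monotonicity conditions on both chains.

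Our result differs from these in that it compares whole paths, and the process being bounded need not be monotone, stationary or Markov. Even for $\epsilon=0$, the spectral bounds do not give our constants. The Doeblin condition allows the $L_2(\Pi)$ norm of $\mathcal P$ on centered functions to be as large as $\sqrt{1-\alpha}$ (Appendix C).

## 2 Ergodicity and Worst-Case Error

This section states the assumptions, the comparison theorem and its sharpness, followed by the consequences for estimation. Proofs are in the appendices.

### 2.1 Approximate MCMC

Let $\Theta$ be a measurable space, and write $\|\nu-\nu'\|_{TV}=\sup_B|\nu(B)-\nu'(B)|$. All sets and functions on $\Theta$ are measurable.

**Assumption 2.1** (Doeblin condition). The kernel $\mathcal P$ has invariant probability measure $\Pi$, and for some $0<\alpha<1$,
$$\sup_{\theta,\theta'}\|\mathcal P(\theta,\cdot)-\mathcal P(\theta',\cdot)\|_{TV}\le\rho:=1-\alpha .$$

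**Assumption 2.2** (Approximating process). The process $(\theta_k)_{k\ge0}$ is adapted to a filtration $(\mathcal F_k)$. There are constants $0\le\delta\le1$ and $0\le\epsilon\le\alpha$ such that $\|\mathrm{law}(\theta_0)-\Pi\|_{TV}\le\delta$ and, for every $k$ and $B$,
$$|\Pr(\theta_{k+1}\in B\mid\mathcal F_k)-\mathcal P(\theta_k,B)|\le\epsilon\quad\text{a.s.}$$

A Markov chain whose kernel is uniformly within $\epsilon$ of $\mathcal P$ satisfies Assumption 2.2. So does an algorithm that chooses among such kernels at random, or in response to its past output. Taking $\delta=1$ allows any starting law.

### 2.2 Main results

After an affine change, any bounded function takes values in $[0,1]$. Fix $f:\Theta\to[0,1]$ and put
$$\mu=\Pi f,\qquad q=\mu+\frac\epsilon\alpha,\qquad \delta_k=\rho^k\delta+(1-\rho^k)\frac\epsilon\alpha,\qquad p_k=\min\{1,\mu+\delta_k\}.$$

**Definition: Extremal chain.** If $q\le1$, let $(Z_k)$ be the Markov chain on $\{0,1\}$ with
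$$\Pr(Z_0=1)=p_0,\qquad \Pr(Z_{k+1}=1\mid Z_k=z)=p_{k+1}+\rho(z-p_k).\tag{1}$$
If $q>1$, then $p_k$ is nondecreasing, and we set $Z_k=\mathbf 1\{U\le p_k\}$ for a single uniform variable $U$ on $(0,1]$.

In both cases $\Pr(Z_k=1)=p_k$. In the principal case $\max\{\delta,\epsilon/\alpha\}\le1-\mu$, the chain is homogeneous, with transition matrix
$$\begin{pmatrix}1-\alpha\mu-\epsilon&\alpha\mu+\epsilon\\ \alpha(1-\mu)-\epsilon&1-\alpha(1-\mu)+\epsilon\end{pmatrix}.\tag{2}$$

A function $\psi$ is *supermodular* if $\psi(x\vee y)+\psi(x\wedge y)\ge\psi(x)+\psi(y)$, where $\vee$ and $\wedge$ act coordinatewise. Let $\mathcal C_t$ be the class of continuous functions on $[0,1]^t$ that are nondecreasing, supermodular and convex in each coordinate. These are the increasing directionally convex functions.

**Theorem 2.3** (Worst-case paths of aMCMC). *Under Assumptions 2.1 and 2.2, for every $t\ge1$ and $\psi\in\mathcal C_t$,*
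$$\mathbb E\,\psi\big(f(\theta_0),\dots,f(\theta_{t-1})\big)\le\mathbb E\,\psi(Z_0,\dots,Z_{t-1}).\tag{3}$$

For nondecreasing convex $\ell:\mathbb R\to\mathbb R$, weights $w_k\ge0$ and real $c_n$, the class $\mathcal C_t$ contains
$$\ell\Big(\sum_{k<t}w_kx_k\Big),\qquad \ell\Big(\max_{0\le n\le t}\Big\{\sum_{k<n}x_k-c_n\Big\}\Big),\qquad\prod_{k<t}x_k.\tag{4}$$
These cover, respectively, averages with burn-in or thinning, boundary crossings, and hitting times.

**Theorem 2.4** (Sharpness). *Fix $\alpha,\epsilon,\delta$ and $\mu$.*

*(i) Unless $\epsilon/\alpha<1-\mu<\delta$, there are a kernel $\mathcal P$, a homogeneous Markov chain $(\theta_k)$ and an indicator $f$ with $\Pi f=\mu$ such that both assumptions hold and $(f(\theta_k))_{k\ge0}$ has the law of $(Z_k)_{k\ge0}$. Equality then holds in (3) for all $t$ and $\psi$ at once.*

*(ii) If $\epsilon/\alpha<1-\mu<\delta$, there is an example satisfying the same conditions, except that equality in law is replaced by a coupling with $f(\theta_k)\le Z_k$ and $\Pr(f(\theta_k)\ne Z_k)\le\rho^k$ for all $k$.*

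The exception never occurs when $\delta\le\epsilon/\alpha$. This includes a start from $\Pi$ or from an invariant measure of the approximating kernel.

The second eigenvalue of (2) is $1-\alpha$, whatever the value of $\epsilon$. An approximation can slow mixing to the rate $1-\alpha+2\epsilon$. Theorem 2.3 shows that, for losses in $\mathcal C_t$, this is never more harmful than spending the whole error on drift in one direction.

Now let
$$e_t=\frac1t\sum_{k<t}f(\theta_k)-\Pi f,\qquad \xi_t^+=\frac1t\sum_{k<t}Z_k-\mu .$$
Define $\xi_t^-$ in the same way as $\xi_t^+$, with $1-\mu$ in place of $\mu$ throughout.

**Corollary 2.5** (Risk of ergodic averages). *Under Assumptions 2.1 and 2.2, every nondecreasing convex $\ell:\mathbb R\to\mathbb R$ satisfies*
$$\mathbb E\,\ell(e_t)\le\mathbb E\,\ell(\xi_t^+),\qquad\mathbb E\,\ell(-e_t)\le\mathbb E\,\ell(\xi_t^-).\tag{5}$$
*If also $\ell(0)=0$, then*
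$$\mathbb E\,\ell(|e_t|)\le\int_0^\infty\ell'(x)\min\big\{1,\Pr(\xi_t^+>x)+\Pr(\xi_t^->x)\big\}\,dx.\tag{6}$$
*When $\delta\le\epsilon/\alpha$, each bound in (5) is attained, and (6) is at most twice the worst-case risk. When $\epsilon=\delta=0$, (6) is attained.*

For arbitrary $\delta$ and 1-Lipschitz $\ell$, Theorem 2.4 shows that (5) is within $1/(\alpha t)$ of the worst case. Taking $\ell(x)=x$ and indicators $f$ gives
$$\Big\|\Pi-\frac1t\sum_{k<t}\mathrm{law}(\theta_k)\Big\|_{TV}\le\frac1t\sum_{k<t}\delta_k .$$
Thus the sharp bound of Johndrow et al. [2017, Theorem 2.4] is the linear case of Theorem 2.3. Taking $\ell(x)=(x_+)^r$ in (6) treats every $L_r$ error with $1\le r<\infty$, including the mean square error.

**Corollary 2.6** (Confidence bounds). *Suppose Assumptions 2.1 and 2.2 hold. Let $0<\eta<1$, $L=\log(1/\eta)$ and $\kappa=(2-\alpha)/\alpha$. For each $t\ge1$, with probability at least $1-\eta$,*
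$$e_t\le\frac\epsilon\alpha+\sqrt{\frac{\kappa L}{2t}}+\frac{2+L}{\alpha t}.\tag{7}$$
*For each $\lambda>0$, with probability at least $1-\eta$, simultaneously for all $t\ge1$,*
$$e_t\le\frac\epsilon\alpha+\frac{\kappa\lambda}8+\frac{1+L}{\lambda t}+\frac{2+L}{\alpha t}.\tag{8}$$
*The same statements hold for $-e_t$. If $\delta\le\epsilon/\alpha$, the last terms of (7) and (8) can be omitted, and so*
$$\Pr\Big(e_t>\frac\epsilon\alpha+r\Big)\le\exp\Big(-\frac{2\alpha}{2-\alpha}\,tr^2\Big),\qquad r>0.\tag{9}$$

The leading fluctuation term in (7) has order $1/\sqrt{\alpha t}$. This improves on Johndrow and Mattingly [2017] by a factor of order $\alpha^{-1/2}$. The bound (8) remains valid when the run length is chosen after looking at the output.

For $\epsilon\le\alpha/2$, neither the bias nor the coefficient in the exponent of (9) can be improved. Indeed, take $\mu=1/2-\epsilon/\alpha$ and $\delta=\epsilon/\alpha$. Then (2) is a stationary symmetric chain, for which $\sqrt t\,(e_t-\epsilon/\alpha)$ converges in law to $\mathrm{Normal}(0,\kappa/4)$.

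### 2.3 Consequences for compminimax approximation error

Suppose that tolerating error $\epsilon$ speeds up each step by a factor $s(\epsilon)$, with $s(0)=1$. Johndrow et al. [2016] call $\epsilon$ *compminimax* for a budget $\tau$ if it minimizes the worst-case discrepancy after $\lfloor s(\epsilon)\tau\rfloor$ steps. They approximate this choice by minimizing upper bounds.

For a nondecreasing convex loss, the objective can now be evaluated exactly. Take $\delta=0$. Let $D_\ell(\epsilon,t)$ be the supremum of $\mathbb E\,\ell(e_t)$ over all kernels and processes satisfying the assumptions, and all $f$ with values in $[0,1]$. By Theorems 2.3 and 2.4,
$$D_\ell(\epsilon,t)=\sup_{0\le\mu\le1}\mathbb E\,\ell(\xi_t^+).$$
For each $\mu$, the expectation takes $O(t^2)$ operations, by recursion on the state and partial sum of $Z$. The compminimax problem therefore reduces to an optimization over the two scalars $\epsilon\in[0,\alpha]$ and $\mu\in[0,1]$.

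## 3 Discussion

Under a Doeblin condition, the worst case of aMCMC for a large class of path functionals is a single explicit process. In the setting of Theorem 2.4(i), this process comes from a homogeneous Markov approximation. Adapting the approximation to the history therefore adds nothing to the worst-case risk of these functionals.

Two questions remain open. First, for two-sided losses, (6) determines the worst case only within a factor of two. For squared loss and Markov approximations, a direct bias–variance bound can be smaller than (6). Second, we have not determined the exact contribution of the initial transient when $\epsilon/\alpha<1-\mu<\delta$.

## A Table of notation

| Symbol | Definition |
|---|---|
| $\alpha$, $\rho$, $\kappa$ | Doeblin constant, $1-\alpha$, $(2-\alpha)/\alpha$ |
| $\epsilon$, $\delta$ | one-step error and initial error |
| $\delta_k$ | solution of $\delta_{k+1}=\rho\delta_k+\epsilon$ with $\delta_0=\delta$ |
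| $\mu$, $q$, $p_k$ | $\Pi f$, $\mu+\epsilon/\alpha$, $\min\{1,\mu+\delta_k\}$ |
| $x_{0:k}$ | $(x_0,\dots,x_k)$, empty when $k=-1$ |
| $\operatorname{osc}h$ | $\sup h-\inf h$ |

## B Proof of Theorem 2.3

The state $\theta_k$ may carry more information about the past than $f(\theta_k)$ does. We therefore prove a stronger statement, which tracks an arbitrary finite family of events at time $k$. These events are compared with nested events for a chain on $(0,1]$ that projects onto $Z$.

### B.1 Preparatory results

The first lemma is classical. It combines the greedy inequality of Edmonds [1970] with a form of the rearrangement inequality of Lorentz [1953].

**Lemma B.1.** *Let $\psi$ be nondecreasing and supermodular on $\{0,1\}^n\times\{0,1\}^m$, and let $\beta_1,\dots,\beta_m\in[0,1]$. There are nonnegative nondecreasing functions $g_i$ on $\{0,1\}^n$ such that*
$$\psi(z,y)\le\psi(z,0)+\sum_ig_i(z)y_i,\tag{10}$$
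*with equality whenever $y=(\mathbf 1\{u\le\beta_i\})_i$ for some $u$. Consequently, if $Y$ is a random element of $\{0,1\}^m$ with $\mathbb EY_i\le\beta_i$, then*
$$\mathbb E\,\psi(z,Y)\le\int_0^1\psi\big(z,(\mathbf 1\{r\le\beta_i\})_i\big)\,dr.\tag{11}$$

*Proof.* Relabel so that $\beta_1\ge\dots\ge\beta_m$. Let $y^{(i)}$ consist of $i$ ones followed by zeros, and put $g_i(z)=\psi(z,y^{(i)})-\psi(z,y^{(i-1)})$. Monotonicity gives $g_i\ge0$. Supermodularity shows that $g_i$ is nondecreasing and that
$$\psi(z,y\wedge y^{(i)})-\psi(z,y\wedge y^{(i-1)})\le g_i(z)y_i .$$
Summing gives (10), with equality for each $y=y^{(j)}$. The left side of (11) is thus at most $\psi(z,0)+\sum_ig_i(z)\beta_i$. By the equality case, this is the right side. $\square$

Define
$$\gamma_k(B)=\min\{1,\Pi(B)+\delta_k\},\qquad v_B(\theta)=\min\{1,\mathcal P(\theta,B)+\epsilon\}\qquad(B\ne\emptyset),$$
and set $\gamma_k(\emptyset)=0$ and $v_\emptyset=0$. The set function $\gamma_k$ is the upper probability of a total variation neighborhood, as in Huber and Strassen [1973]. Assumption 2.2 gives
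$$\Pr(\theta_0\in B)\le\gamma_0(B),\qquad\Pr(\theta_{k+1}\in B\mid\mathcal F_k)\le v_B(\theta_k).\tag{12}$$
For $r,u\in(0,1]$, put
$$B^r=\{\theta:v_B(\theta)\ge r\},\qquad a_{k,B}(u)=\int_0^1\mathbf 1\{u\le\gamma_k(B^r)\}\,dr .$$
The integrand is measurable because $\gamma_k(B^r)$ is monotone in $r$.

**Lemma B.2.** *We have $0\le a_{k,B}\le1$, $\operatorname{osc}a_{k,B}\le\rho$, and*
$$\int_0^1a_{k,B}(u)\,du=\int_0^1\gamma_k(B^r)\,dr\le\gamma_{k+1}(B).$$

*Proof.* For $B=\emptyset$ everything vanishes. Otherwise write $v=v_B$. Assumption 2.1 gives $\operatorname{osc}v\le\rho$. For $r\le\inf v$ we have $B^r=\Theta$, and for $r>\sup v$ we have $B^r=\emptyset$. Hence $\inf v\le a_{k,B}\le\sup v$, which proves the first two claims.

The equality of integrals is Fubini's theorem. The difference $\gamma_k(B^r)-\Pi(B^r)$ is at most $\delta_k$, and it vanishes unless $\inf v<r\le\sup v$. By invariance of $\Pi$,
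$$\int_0^1\gamma_k(B^r)\,dr\le\Pi v+\rho\delta_k\le\Pi(B)+\epsilon+\rho\delta_k=\Pi(B)+\delta_{k+1}.$$
The integral is also at most one. $\square$

### B.2 A latent representation of the extremal chain

In this subsection assume $q\le1$. From $\mu+\delta_{k+1}=\rho(\mu+\delta_k)+\alpha q$, treating $p_k<1$ and $p_k=1$ separately, we obtain
$$\rho p_k+\alpha q\le p_{k+1}\le\rho p_k+\alpha.\tag{13}$$
In particular, (1) defines probabilities. Let
$$J_k=(\rho p_k,\rho p_k+\alpha],\qquad T_k(u)=\rho u+\alpha\mathbf 1\{u>p_k\}.$$
The map $T_k$ is an increasing bijection from $(0,1]$ onto $(0,1]\setminus J_k$.

Let $U_0$ be uniform on $(0,1]$. Using independent randomness at each step, set $U_{k+1}=T_k(U_k)$ with probability $\rho$, and otherwise draw $U_{k+1}$ uniformly from $J_k$. Then every $U_k$ is uniform.

By (13), $p_{k+1}$ lies in the closure of $J_k$. Hence the first kind of move preserves the indicator $\mathbf 1\{U_k\le p_k\}$. The second resets it to one with probability $(p_{k+1}-\rho p_k)/\alpha$. These are the transitions (1), so we may take
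$$Z_k=\mathbf 1\{U_k\le p_k\}.$$

**Lemma B.3.** *For every nondecreasing $g$ on $\{0,1\}^{k+1}$, the function $u\mapsto\mathbb E[g(Z_{0:k})\mid U_{k+1}=u]$ has a nonincreasing version.*

*Proof.* Say that a function $G$ on $(0,1]$ *crosses at $p$* if it is nonincreasing, $G\ge\int G$ on $(0,p]$, and $G\le\int G$ on $(p,1]$. We show by induction that, for every nondecreasing $g$, suitable versions of
$$G_k^g(u)=\mathbb E[g(Z_{0:k})\mid U_k=u],\qquad H_k^g(u)=\mathbb E[g(Z_{0:k})\mid U_{k+1}=u]$$
cross at $p_k$ and $p_{k+1}$, respectively. The claim for $G_0^g(u)=g(\mathbf 1\{u\le p_0\})$ is immediate.

Assume the claim for $G_k$. The value of $U_{k+1}$ reveals which kind of move was made, so
$$H_k^g(u)=\begin{cases}G_k^g(T_k^{-1}u),&u\notin J_k,\\ \mathbb E\,g(Z_{0:k}),&u\in J_k.\end{cases}$$
The map $T_k$ sends $(0,p_k]$ to the left of $J_k$ and $(p_k,1]$ to its right. Hence $H_k^g$ is nonincreasing, and it equals its mean on $J_k$. It therefore crosses at $p_{k+1}$.

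Now let $g$ be nondecreasing on $\{0,1\}^{k+2}$, and put $h_j=g(\cdot,j)$ for $j=0,1$. For $u\le p_{k+1}$,
$$G_{k+1}^g(u)=H_k^{h_1}(u)\ge\mathbb E\,h_1(Z_{0:k})\ge\mathbb E\,g(Z_{0:k+1}).$$
For $u>p_{k+1}$,
$$G_{k+1}^g(u)=H_k^{h_0}(u)\le\mathbb E\,h_0(Z_{0:k})\le\mathbb E\,g(Z_{0:k+1}).$$
The function $G_{k+1}^g$ is nonincreasing on each of these two intervals. By the two displays, it crosses at $p_{k+1}$. $\square$

**Lemma B.4.** *Let $g$ be nonnegative and nondecreasing on $\{0,1\}^{k+1}$. Let $a:(0,1]\to[0,1]$ be measurable, with $\operatorname{osc}a\le\rho$ and $\int a\le\beta\le1$. Then*
$$\mathbb E[g(Z_{0:k})\,a(U_k)]\le\mathbb E[g(Z_{0:k})\,\mathbf 1\{U_{k+1}\le\beta\}].$$

*Proof.* Put $c=\min\{\inf a,\alpha\}$. Whichever term attains the minimum, $0\le a-c\le\rho$. Define $\varphi:(0,1]\to[0,1]$ by
$$\varphi=c/\alpha\ \text{ on }J_k,\qquad\varphi(T_k(u))=(a(u)-c)/\rho .$$
Then $\mathbb E[\varphi(U_{k+1})\mid U_{0:k}]=a(U_k)$. In particular, $\int\varphi=\int a\le\beta$. It follows that
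$$\mathbb E[g(Z_{0:k})a(U_k)]=\mathbb E[g(Z_{0:k})\varphi(U_{k+1})]=\int_0^1H_k^g\,\varphi\le\int_0^\beta H_k^g .$$
The last step uses $0\le\varphi\le1$ and the fact that $H_k^g$ is nonnegative and nonincreasing. The final integral is the right side of the claim. $\square$

### B.3 Comparison for indicators

Let $f=\mathbf 1_A$ and $I_k=\mathbf 1_A(\theta_k)$. Note that $\gamma_k(A)\le p_k$.

**Proposition B.5.** *Suppose $q\le1$. For all $k\ge0$ and $m\ge1$, all sets $B_1,\dots,B_m$, and all nondecreasing supermodular $\psi$ on $\{0,1\}^k\times\{0,1\}^m$,*
$$\mathbb E\,\psi\big(I_{0:k-1},(\mathbf 1_{B_i}(\theta_k))_i\big)\le\mathbb E\,\psi\big(Z_{0:k-1},(\mathbf 1\{U_k\le\gamma_k(B_i)\})_i\big).\tag{14}$$

*Proof.* For $k=0$, this follows from (11) and (12).

Assume (14) at time $k$, for every $m$. Fix $B_1,\dots,B_m$ and a nondecreasing supermodular $\psi$ on $\{0,1\}^{k+1}\times\{0,1\}^m$. Apply (11) conditionally on $\mathcal F_k$, with $z=I_{0:k}$ and $\beta_i=v_{B_i}(\theta_k)$. By (12),
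$$\mathbb E\,\psi\big(I_{0:k},(\mathbf 1_{B_i}(\theta_{k+1}))_i\big)\le\int_0^1\mathbb E\,\psi\big(I_{0:k},(\mathbf 1_{B_i^r}(\theta_k))_i\big)\,dr .$$

For each $r$, use the induction hypothesis with the $m+1$ sets $A,B_1^r,\dots,B_m^r$. Since $\mathbf 1\{U_k\le\gamma_k(A)\}\le Z_k$, the right side is at most
$$\int_0^1\mathbb E\,\psi\big(Z_{0:k},(\mathbf 1\{U_k\le\gamma_k(B_i^r)\})_i\big)\,dr .$$

Next apply (10) with $\beta_i=\gamma_{k+1}(B_i)$. The resulting functions $g_i$ do not depend on $r$. The last display is therefore at most
$$\mathbb E\,\psi(Z_{0:k},0)+\sum_i\mathbb E\big[g_i(Z_{0:k})\,a_{k,B_i}(U_k)\big].$$
By Lemmas B.2 and B.4, this is at most
$$\mathbb E\,\psi(Z_{0:k},0)+\sum_i\mathbb E\big[g_i(Z_{0:k})\,\mathbf 1\{U_{k+1}\le\gamma_{k+1}(B_i)\}\big].$$
By the equality case of (10), this is the right side of (14) at time $k+1$. $\square$

For $q\le1$, take $k=t-1$, $m=1$ and $B_1=A$ in (14). This proves (3) for indicators.

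For $q>1$, observe that (12) gives
$$\Pr(\theta_{k+1}\in B)\le\mathbb E\,v_B(\theta_k)=\int_0^1\Pr(\theta_k\in B^r)\,dr .$$
By Lemma B.2 and induction, $\Pr(\theta_k\in B)\le\gamma_k(B)$ for all $k$ and $B$. Thus $\mathbb EI_k\le p_k$. Applying (11) with $n=0$ and $Y=I_{0:t-1}$ proves (3) for indicators in this case too.

### B.4 Proof of main result

For general $f$ we use Bernoulli randomization, as in León and Perron [2004]. Let $V_0,V_1,\dots$ be independent uniform variables on $(0,1]$, independent of $\mathcal F_\infty$. Consider the process $(\theta_k,V_k)$ with filtration $\mathcal F_k\vee\sigma(V_{0:k})$. Take $\mathcal P(\theta,\cdot)\otimes\mathrm{Leb}$ as the exact kernel, with invariant measure $\Pi\otimes\mathrm{Leb}$.

Assumption 2.1 and the bound on the initial law hold with the same constants. For $B\subset\Theta\times(0,1]$, put $h(\theta)=\mathrm{Leb}\{v:(\theta,v)\in B\}$. The one-step condition in Assumption 2.2 becomes
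$$\big|\mathbb E[h(\theta_{k+1})\mid\mathcal F_k]-\mathcal Ph(\theta_k)\big|\le\epsilon .$$
This holds because $h$ is a uniform limit of convex combinations of indicators.

The set $A=\{(\theta,v):v\le f(\theta)\}$ has invariant mass $\mu$. Given $\mathcal F_\infty$, the variables $I_k=\mathbf 1_A(\theta_k,V_k)$ are independent with means $f(\theta_k)$. Jensen's inequality in each coordinate, followed by the indicator case, gives
$$\mathbb E\,\psi\big(f(\theta_0),\dots,f(\theta_{t-1})\big)\le\mathbb E\,\psi(I_{0:t-1})\le\mathbb E\,\psi(Z_{0:t-1}).\qquad\square$$

## C Proof of Theorem 2.4

Part (i) has three cases.

**Case 1: $\max\{\delta,\epsilon/\alpha\}\le1-\mu$.** Take $\Theta=\{0,1\}$, $f(z)=z$ and $\mathcal P(z,\{1\})=\rho z+\alpha\mu$. Then $\Pi f=\mu$. The chain with matrix (2) and $\Pr(\theta_0=1)=\mu+\delta$ satisfies the assumptions and has the law of $Z$.

**Case 2: $\min\{\delta,\epsilon/\alpha\}\ge1-\mu$.** Here $Z_k=1$ for all $k$. Use Case 1 with both $\delta$ and $\epsilon/\alpha$ reduced to $1-\mu$.

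**Case 3: $\delta<1-\mu<\epsilon/\alpha$.** Write $b=1-\mu$, and take $\Theta=(0,1]$ and $f=\mathbf 1_{(b,1]}$. From $x$, let $\mathcal P$ move to $\epsilon+\rho x$ with probability $\rho$. Otherwise let it draw uniformly from $(0,\epsilon]\cup(\epsilon+\rho,1]$, a set of length $\alpha$. Lebesgue measure is invariant, Assumption 2.1 holds, and $\Pi f=\mu$.

The approximating chain makes the same moves, except that a draw in $(0,\epsilon]$ is replaced by the point $1$. It starts from a uniform draw, replaced by $1$ if it falls in $(0,\delta]$. Thus Assumption 2.2 holds.

Since $b<\epsilon/\alpha\le1$, we have $\epsilon+\rho b>b$. Consequently $(b,1]$ is absorbing for the approximating chain, and only the affine move can lead to a point of $(0,b]$. By induction, the law of $\theta_k$ restricted to $(0,b]$ is Lebesgue measure on $(\delta_k,b]$, and is zero if $\delta_k\ge b$. Hence $f(\theta_k)$ is nondecreasing in $k$ and has mean $p_k$. It therefore has the law of $Z$.

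**Part (ii).** We record a coupling that is also used in Appendix E. Suppose $q\le1$ and $0\le\delta'\le\min\{\delta,1-\mu\}$. Let $Z'$ be the extremal chain with $\delta'$ in place of $\delta$. It moves from $z$ to $1$ with probability $\rho z+\alpha q$. By (13), this is at most the corresponding probability for $Z$, and both probabilities increase with $z$. Driving the two chains by common uniform variables gives
$$Z_k'\le Z_k,\qquad\Pr(Z_k'\ne Z_k)=\mathbb EZ_k-\mathbb EZ_k'\le\rho^k(\delta-\delta').\tag{15}$$
Choose $\delta'=1-\mu$ and realize $Z'$ by Case 1. $\square$

The kernel of Case 3 also justifies the remark on spectral bounds in Section 1. If $h$ has mean zero and is supported in $(\epsilon,\epsilon+\rho]$, then $\mathcal Ph(x)=\rho h(\epsilon+\rho x)$. Hence $\|\mathcal Ph\|_2=\sqrt\rho\,\|h\|_2$.

## D Proof of Corollary 2.5

We first check that the functions in (4) belong to $\mathcal C_t$. This is clear for the product. A nondecreasing convex function of a nondecreasing supermodular function is supermodular, and it preserves convexity. Weighted sums are linear, and $\max_n\{\sum_{k<n}x_k-c_n\}$ is nondecreasing and convex. It remains to show that this maximum is supermodular. Let it be attained at $n$ for $x$ and at $n'$ for $y$, with $n\ge n'$ by symmetry. The claim follows from
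$$\sum_{k<n}x_k+\sum_{k<n'}y_k\le\sum_{k<n}(x\vee y)_k+\sum_{k<n'}(x\wedge y)_k .$$

Now (5) is Theorem 2.3 applied to $f$ and to $1-f$. For (6), put
$$Q(x)=\Pr(\xi_t^+>x)+\Pr(\xi_t^->x),\qquad x_0=\inf\{x\ge0:Q(x)\le1\}.$$
The function $\phi(x)=\ell(x\vee x_0)-\ell(x_0)$ is nondecreasing and convex, and $\ell(|x|)\le\ell(x_0)+\phi(x)+\phi(-x)$. By (5),
$$\mathbb E\,\ell(|e_t|)\le\ell(x_0)+\int_{x_0}^\infty\ell'(x)Q(x)\,dx=\int_0^\infty\ell'(x)\min\{1,Q(x)\}\,dx .$$

The right side is at most $\mathbb E\,\ell(|\xi_t^+|)+\mathbb E\,\ell(|\xi_t^-|)$. If $\delta\le\epsilon/\alpha$, Theorem 2.4(i) gives one example in which $e_t$ has the law of $\xi_t^+$, and another in which $-e_t$ has the law of $\xi_t^-$. This proves attainment in (5) and the factor of two.

If $\epsilon=\delta=0$, then $\xi_t^-$ has the law of $-\xi_t^+$. The right side of (6) is then $\mathbb E\,\ell(|\xi_t^+|)$, which is attained. $\square$

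## E Proof of Corollary 2.6

If $q\ge1$, then $e_t\le1-\mu\le\epsilon/\alpha$, and the bounds on $e_t$ are trivial. So assume $q<1$. Increasing $\delta$ if necessary, assume also that $\delta\ge\epsilon/\alpha$.

### E.1 Preparatory results

For bounded $Y$, let
$$R(Y)=\inf_{c\in\mathbb R}\big\{c+\eta^{-1}\mathbb E(Y-c)_+\big\}.$$
This is the expected shortfall, in the form of Rockafellar and Uryasev [2000]. It is monotone and subadditive, and Markov's inequality gives $\Pr(Y>R(Y))\le\eta$. Using $x_+\le e^{\lambda x-1}/\lambda$ and optimizing over $c$ gives
$$R(Y)\le\lambda^{-1}\big(L+\log\mathbb Ee^{\lambda Y}\big),\qquad\lambda>0.\tag{16}$$

Use the coupling (15) with $\delta'=\epsilon/\alpha$, so that $Z'$ is stationary with mean $q$. Taking $c=0$ and $c=1$ in the definition of $R$ shows that
$$\Delta:=\sum_{k\ge0}R(Z_k-Z_k')\le\sum_{k\ge0}\min\{1,\rho^k/\eta\}\le1+\int_0^\infty\min\{1,e^{L-\alpha x}\}\,dx\le\frac{2+L}\alpha .$$
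If $\delta=\epsilon/\alpha$, then $\Delta=0$.

We use one published inequality [Fan et al. 2021, Theorem 1]. Let $(X_k)$ be a stationary Markov chain whose kernel has $L_2$ norm at most $\rho<1$ on centered functions, and let $h$ take values in $[0,1]$. Then
$$\mathbb E\exp\Big(\lambda\sum_{k<t}\big(h(X_k)-\mathbb Eh(X_k)\big)\Big)\le\exp\Big(\frac{1+\rho}{1-\rho}\cdot\frac{t\lambda^2}8\Big).$$
The kernel $K$ of $Z'$ multiplies centered functions by $\rho$. Writing $S_t'=\sum_{k<t}Z_k'$ and $c_\lambda=q+\kappa\lambda/8$, we obtain
$$\mathbb E\,e^{\lambda S_t'}\le e^{\lambda c_\lambda t}.\tag{17}$$

### E.2 Fixed path length

By Theorem 2.3, subadditivity, (16) and (17),
$$R\Big(\sum_{k<t}f(\theta_k)\Big)\le R\Big(\sum_{k<t}Z_k\Big)\le tq+\frac{\kappa t\lambda}8+\frac L\lambda+\Delta .$$
The choice $\lambda=\sqrt{8L/(\kappa t)}$ gives (7). When $\Delta=0$, taking $L=2tr^2/\kappa$ gives (9).

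### E.3 All path lengths

Let $M_t(x)=\max_{0\le n\le t}\sum_{k<n}(x_k-c_\lambda)$. We claim that
$$\Pr(M_t(Z')>y)\le e^{-\lambda y},\qquad y\ge0.\tag{18}$$
This is trivial if $q=0$. Otherwise the matrix $K(z,z')e^{\lambda z'}$ has positive entries. Let $\Lambda$ be its Perron eigenvalue and $h>0$ a corresponding right eigenvector. The eigenvalue equation reads
$$(\Lambda-\rho e^{\lambda z})h(z)=\alpha\{(1-q)h(0)+qe^\lambda h(1)\},\qquad z=0,1,$$
so $h(1)\ge h(0)$.

Extend $Z'$ stationarily to time $-1$. Then
$$N_n=e^{\lambda S_n'}\Lambda^{-n}h(Z_{n-1}')$$
is a positive martingale with mean between $h(0)$ and $h(1)$. By (17), $\Lambda^nh(0)\le h(1)e^{\lambda c_\lambda n}$ for all $n$, so $\Lambda\le e^{\lambda c_\lambda}$.

At the first $n$ with $S_n'-nc_\lambda>y$, we must have $Z_{n-1}'=1$. At that time $N_n>e^{\lambda y}h(1)$. Doob's maximal inequality now gives (18).

Taking $c=L/\lambda$ in the definition of $R$ and using (18) gives $R(M_t(Z'))\le(1+L)/\lambda$. Also, $M_t(Z)\le M_t(Z')+\sum_{k<t}(Z_k-Z_k')$. Applying Theorem 2.3 to the functions $(M_t-c)_+$, we conclude that
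$$R\big(M_t(f(\theta_0),\dots,f(\theta_{t-1}))\big)\le\frac{1+L}\lambda+\Delta .$$
So for each $t$, the maximum exceeds this bound with probability at most $\eta$. These events increase with $t$, and letting $t\to\infty$ proves (8). The statements for $-e_t$ follow on replacing $f$ by $1-f$. $\square$
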